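\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\Ii}{\mathrm{i}}
\newcommand{\Ee}{\mathrm{e}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IC}{\mathbb{C}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of the eigenvalue bounds for the\\
parallel-in-time Sinc-Nystr\"om preconditioners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Sinc-Nystr\"om discretization of $y'=Ky+g$, with a constant matrix $K$, couples all time points in one linear system. Liu and Wu proposed preconditioners for this system, depending on a parameter $\omega\in(0,1)$. Their main result places the preconditioned eigenvalues in a mesh-independent interval if $K$ has negative spectrum, and in a mesh-independent annulus if $K$ has purely imaginary spectrum. We give a short, self-contained proof, made of one quadratic identity and one integration by parts. It does not require $K$ to be diagonalizable, it allows arbitrary positive quadrature weights, and it yields a circle contained in the annulus. The integration by parts shows that the preconditioner is invertible in the imaginary case, a step at which the argument in the original preprint has a gap. It also proves Stenger's conjecture that the weighted Sinc integration matrix has all its eigenvalues in the open right half-plane.
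\end{abstract}

\section{Introduction}

The Sinc-Nystr\"om method \cite{Stenger93} treats an initial-value problem in its integral form, and for suitably analytic solutions it converges root-exponentially in the number $m$ of time points. The price is that the time points cannot be handled one after another. For a linear system of $n$ equations with a constant coefficient matrix $K$, one has to solve an all-at-once system $\CA\bm y_h=\bm b_h$ of order $mn$. Liu and Wu \cite{LW} obtained a parallel-in-time (PinT) preconditioner $\CP(\omega)$ for it by a rank-one change of the Sinc integration matrix $I^{(-1)}$. Their main result \cite[Theorems 3.3--3.5]{LW} says that, for diagonalizable $K$ and $0<\omega<1$, at most $n$ eigenvalues of $\CP^{-1}(\omega)\CA$ differ from $1$. Moreover, the spectrum lies in $[1,\frac1{1-\omega})$ if $\sigma(K)\subset(-\infty,0)$, and in an explicit annulus if $\sigma(K)\subset\Ii\IR$. In the first case $\omega=1$ is allowed as well.\footnote{All theorem numbers in \cite{LW}, and all our comments on its proofs, refer to the arXiv preprint. We have not examined the later journal version.}

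In this paper we prove all of these statements by a shorter route. There are two simplifications. The first concerns the bounds. In \cite{LW} they are reached through an auxiliary function built from the inverse of a block of $\CA$, with three applications of the Sherman--Morrison--Woodbury formula. We invert only the block of the preconditioner. The non-unity eigenvalue is then an affine function of one scalar, and a single identity for this scalar gives the interval and the annulus. The identity comes from the real part of a quadratic form, a device that is already used in \cite{LW}.

The second simplification concerns the invertibility of $\CP(\omega)$ for $\sigma(K)\subset\Ii\IR$, which is the real difficulty. For this step \cite{LW} invokes a theorem of Han and Xu \cite{HX} and a result on the diagonalizability of rank-one perturbations, and the deduction from them has a gap (see Section~\ref{sec4}). We need neither result. We weight the $k$-th equation by its index $k$ and integrate by parts once. This is an instance of the virial, or positive commutator, argument that is used in operator theory to exclude eigenvalues \cite{Putnam,Mourre}. Our contribution is to observe that the Sinc matrix has the sign which this argument requires.

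Diagonalization-based PinT solvers go back to Maday and R{\o}nquist \cite{MR}. For time-stepping schemes, preconditioners of block circulant type are analyzed in \cite{MPW,LN}, among other places. For Sinc discretizations, a Gauss--Seidel iteration was recently studied in \cite{YT}, but we know of no proof of the above bounds other than the one in \cite{LW}. The invertibility question is closely tied to a conjecture of Stenger \cite{Stenger97}. In the form discussed by Okayama \cite{Okayama}, it asserts that $I^{(-1)}D$ has its spectrum in the open right half-plane, where $D$ is the diagonal matrix of Sinc quadrature weights. Han and Xu \cite{HX} settled the unweighted case $D=I_m$. Okayama records the weighted case as open and develops the theory of the Sinc convolution without it. Analogues for polynomial interpolation are treated by Gautschi and Hairer \cite{GH}. Our argument gives the weighted case for every positive diagonal $D$.

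Section~\ref{sec2} fixes the notation. Section~\ref{sec3} contains the whole proof, which uses only elementary linear algebra and calculus. Section~\ref{sec4} explains by an example why invertibility does not follow from the unweighted theorem alone, and Section~\ref{sec5} concludes.

\section{The all-at-once system and the preconditioner}\label{sec2}

We keep the notation of \cite{LW}, except that time indices run from $1$ to $m$. Let $e_m=[1,\dots,1]^\T\in\IR^m$, and define the $m\times m$ matrices
\begin{equation}\label{S}
S=\left[\int_0^{k-l}\frac{\sin(\pi t)}{\pi t}\,dt\right]_{k,l=1}^m,\qquad
S(\omega)=S+\frac{1-\omega}{2}\,e_me_m^\T,\qquad I^{(-1)}=S(0).
\end{equation}
The matrix $S$ is real and skew-symmetric.

Consider $y'=Ky+g$ on $(0,T)$ with $y(0)=y_0$. The Sinc-Nystr\"om method takes $m=2M+1$, a step $h>0$, the map $\psi(x)=T\Ee^x/(1+\Ee^x)$ and the time points $t_k=\psi(x_k)$, where $x_k=(k-M-1)h$. With $D=h\diag(\psi'(x_1),\dots,\psi'(x_m))$, the vector $\bm y_h$ of approximations to $y(t_1),\dots,y(t_m)$ solves
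\[
\CA\bm y_h=\bm b_h,\qquad \CA=I_m\otimes I_n-I^{(-1)}D\otimes K.
\]
Here $\bm b_h=e_m\otimes y_0+(I^{(-1)}D\otimes I_n)[g(t_1);\dots;g(t_m)]$. The preconditioner of Liu and Wu is
\[
\CP(\omega)=I_m\otimes I_n-S(\omega)D\otimes K,\qquad 0<\omega\le1,
\]
and their undamped preconditioner $\CP$ is $\CP(1)$.

From now on $m\ge1$ is arbitrary, $D$ is any diagonal matrix with positive diagonal entries, and $K\in\IC^{n\times n}$ need not be diagonalizable. Eigenvalues are counted with algebraic multiplicity.

\section{The spectrum analysis}\label{sec3}

For $\omega\in[0,1]$ and $\zeta\in\IC$, put $B(\zeta)=\zeta D^{-1}+S(\omega)$. Since $S$ is real and skew-symmetric,
\begin{equation}\label{energy}
\re\big(v^*B(\zeta)v\big)=(\re\zeta)\,v^*D^{-1}v+\frac{1-\omega}{2}\,|e_m^\T v|^2
\qquad\text{for all } v\in\IC^m.
\end{equation}
The first lemma reduces the problem to one scalar for each eigenvalue of $K$.

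\begin{lemma}\label{reduce}
Suppose that $B(\mu^{-1})$ is nonsingular for every nonzero eigenvalue $-\mu$ of $K$. Then $\CP(\omega)$ is nonsingular. Each of the $n$ eigenvalues $-\mu$ of $K$ contributes to the spectrum of $\CP^{-1}(\omega)\CA$ the eigenvalue $1$, taken $m-1$ times, and one further eigenvalue
\[
\lambda=1+\frac{\omega}{2}\,s.
\]
If $\mu=0$, then $s=0$. Otherwise $s=e_m^\T v$ with $v=B(\mu^{-1})^{-1}e_m$, and
\begin{equation}\label{key}
\re s=\re(\mu^{-1})\,v^*D^{-1}v+\frac{1-\omega}{2}\,|s|^2.
\end{equation}
\end{lemma}

\begin{proof}
Bring $K$ to triangular form and interchange the two Kronecker factors. This similarity makes both $\CP(\omega)$ and $\CA$ block upper triangular, with diagonal blocks $P_\mu=I_m+\mu S(\omega)D$ and $A_\mu=I_m+\mu S(0)D$. For $\mu=0$ both blocks equal $I_m$. For $\mu\ne0$ the block $P_\mu=\mu B(\mu^{-1})D$ is nonsingular, and $A_\mu=P_\mu+\frac{\omega\mu}{2}e_me_m^\T D$. Hence
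\[
P_\mu^{-1}A_\mu=D^{-1}\Big(I_m+\frac\omega2\,ve_m^\T\Big)D,
\]
which has the stated eigenvalues. Since $v^*B(\mu^{-1})v=v^*e_m=\bar s$, identity \eqref{energy} becomes \eqref{key}.
\end{proof}

\subsection{The case $\sigma(K)\subset\IR^-$}

The next theorem contains \cite[Theorems 3.3 and 3.4]{LW}. For $\omega=1$, upper bounds with denominator $1-\omega$ are to be read as $+\infty$.

\begin{theorem}[the case $\sigma(K)\subset\IR^-$]\label{heat}
Let $\sigma(K)\subset(-\infty,0)$ and $\omega\in(0,1]$. Then $\CP(\omega)$ is nonsingular, exactly $n$ eigenvalues of $\CP^{-1}(\omega)\CA$ differ from $1$, and
\[
\sigma(\CP^{-1}(\omega)\CA)\subset\Big[1,\frac1{1-\omega}\Big).
\]
\end{theorem}

\begin{proof}
For $\mu>0$ the matrix $B(\mu^{-1})$ is real, and it is nonsingular by \eqref{energy}. So Lemma~\ref{reduce} applies with $v$ real and nonzero, and \eqref{key} gives $s>\frac{1-\omega}{2}s^2\ge0$. Thus $0<s<\frac2{1-\omega}$, that is, $1<\lambda<\frac1{1-\omega}$.
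\end{proof}

\subsection{The case $\sigma(K)\subset\Ii\IR$}

For imaginary $\zeta$ the right-hand side of \eqref{energy} vanishes on the hyperplane $e_m^\T v=0$, so nonsingularity needs a further argument. This is the only place where the entries of $S$ matter.

\begin{lemma}\label{virial}
If $\omega\in[0,1)$ and $\zeta\in\Ii\IR$, then $B(\zeta)$ is nonsingular.
\end{lemma}

\begin{proof}
Let $B(\zeta)v=0$. By \eqref{energy} we have $e_m^\T v=0$. Hence $Sv=-\zeta D^{-1}v$, and so
\begin{equation}\label{imag}
\re\big(\bar v_k(Sv)_k\big)=0,\qquad k=1,\dots,m.
\end{equation}
Put $p(\theta)=\sum_{l=1}^m v_l\Ee^{-\Ii l\theta}$. Then $p(0)=e_m^\T v=0$, so $p(\theta)/\theta$ is smooth on $\IR$. Substituting $\pi t=(k-l)\theta$ in \eqref{S} and using parity, we get
\[
S_{k,l}=\frac1\pi\int_0^\pi\frac{\sin((k-l)\theta)}{\theta}\,d\theta
=\frac1{2\pi\Ii}\int_{-\pi}^{\pi}\frac{\Ee^{\Ii(k-l)\theta}-1}{\theta}\,d\theta ,
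\]
which also holds for $k=l$. Because $\sum_l v_l=0$, it follows that
\[
(Sv)_k=\frac1{2\pi\Ii}\int_{-\pi}^{\pi}\Ee^{\Ii k\theta}\,\frac{p(\theta)}{\theta}\,d\theta .
\]
Multiply by $k\bar v_k$ and sum over $k$, noting that $\sum_k k\bar v_k\Ee^{\Ii k\theta}=-\Ii\,\overline{p'(\theta)}$ and $2\re(\overline{p'}p)=(|p|^2)'$. Then \eqref{imag} and an integration by parts give
\[
0=-4\pi\re\sum_{k=1}^m k\,\bar v_k(Sv)_k
=\int_{-\pi}^{\pi}\frac{(|p|^2)'(\theta)}{\theta}\,d\theta
=\frac{|p(\pi)|^2+|p(-\pi)|^2}{\pi}+\int_{-\pi}^{\pi}\frac{|p(\theta)|^2}{\theta^2}\,d\theta .
\]
Therefore $p\equiv0$, that is, $v=0$.
\end{proof}

We can now prove \cite[Theorem 3.5]{LW}.

\begin{theorem}[the case $\sigma(K)\subset\Ii\IR$]\label{wave}
Let $\sigma(K)\subset\Ii\IR$ and $\omega\in(0,1)$. Then $\CP(\omega)$ is nonsingular, and at most $n$ eigenvalues of $\CP^{-1}(\omega)\CA$ differ from $1$. All eigenvalues lie on the circle that has the segment $[1,\frac1{1-\omega}]$ as a diameter. In particular,
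\[
\sigma(\CP^{-1}(\omega)\CA)\subset\mathbb A_\omega:=
\left\{z\in\IC:\ \frac{\omega}{2-\omega}\le\Big|z-\frac2{2-\omega}\Big|\le\frac{\omega}{(2-\omega)(1-\omega)}\right\}.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{virial} we may apply Lemma~\ref{reduce}. Now \eqref{key} reads $2\re s=(1-\omega)|s|^2$, which is also true for $\mu=0$. This is the equation of the circle with diameter $[0,\frac2{1-\omega}]$. So $\lambda=1+\frac\omega2s$ lies on the circle with diameter $[1,\frac1{1-\omega}]$, as does the eigenvalue $1$.

The point $\frac2{2-\omega}$ belongs to this diameter, so the nearest and the farthest points of the circle are the two ends of the diameter. Their distances from it are
\[
\frac2{2-\omega}-1=\frac{\omega}{2-\omega},\qquad
\frac1{1-\omega}-\frac2{2-\omega}=\frac{\omega}{(2-\omega)(1-\omega)}.\qedhere
\]
\end{proof}

\begin{remark}
The count ``only $n$'' in \cite[Theorem 3.5]{LW} has to be understood as ``at most $n$'', since $K=0$ gives $\CP^{-1}(\omega)\CA=I_{mn}$. The circle is not stated in \cite{LW}, but it is implicit in the relation $|z(\mu)-1|=1$ derived there for the auxiliary function $z(\mu)$.
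\end{remark}

\subsection{A by-product: Stenger's conjecture}

The nonsingularity of $B(\zeta)$ can be restated as follows.

\begin{corollary}\label{stenger}
For every $m\ge1$, every positive diagonal matrix $D$ and every $\omega\in[0,1)$, all eigenvalues of $S(\omega)D$ have positive real part. In particular, this holds for $I^{(-1)}D$.
\end{corollary}

\begin{proof}
The matrix $S(\omega)D+\zeta I_m=B(\zeta)D$ is nonsingular for $\re\zeta>0$ by \eqref{energy}, and for $\re\zeta=0$ by Lemma~\ref{virial}.
\end{proof}

The corollary covers the matrices $A_m^{\rm SE}$ and $A_m^{\rm DE}$ of \cite[(2.12) and (2.21)]{Okayama}, which come from the single- and double-exponential transformations. For $D=I_m$ it is due to Han and Xu \cite{HX}. The passage to vectors with zero sum and the Fourier representation of $S$ are familiar from that unweighted problem, and we do not claim them as new. What makes arbitrary weights accessible is the use of the componentwise relations \eqref{imag}, from which $D$ has disappeared, together with the multiplier $k$.

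\section{An example}\label{sec4}

This section is not needed for the proofs. It explains why Lemma~\ref{virial} cannot be replaced by a reference to \cite{HX}. Note first that the lemma cannot be avoided: for $\omega\in(0,1)$ and $\zeta\ne0$, it is equivalent to the invertibility of $\CP(\omega)$ for a real $2\times2$ matrix $K$ with eigenvalues $\pm\zeta^{-1}$.

The theorem of Han and Xu, as quoted in \cite{LW}, states that $S+\epsilon e_me_m^\T$ has its spectrum in the open right half-plane for every $\epsilon>0$. The proof of \cite[Theorem 3.5]{LW} takes the eigenvectors of $S(\omega)$ to be orthonormal, infers that $\re(z^*S(\omega)z)>0$ for all $z\ne0$, and then inserts the weights. However, orthogonalization does not preserve eigenvectors. By \eqref{energy}, the inequality fails for every nonzero $z$ with $e_m^\T z=0$.

In fact, the property proved by Han and Xu does not imply its weighted version, even for skew-symmetric Toeplitz matrices. Take
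\[
\widetilde S=\begin{bmatrix}0&3&-2\\-3&0&3\\2&-3&0\end{bmatrix},\qquad
D^{-1}=\diag(4,6,4),\qquad
v=\begin{bmatrix}-1+2\Ii\\2\\-1-2\Ii\end{bmatrix}.
\]
For $\epsilon>0$ the polynomial
\[
\det\big(xI_3+\widetilde S+\epsilon e_3e_3^\T\big)=x^3+3\epsilon x^2+22x+64\epsilon
\]
has positive coefficients, and $3\epsilon\cdot22>64\epsilon$. By the Routh--Hurwitz criterion its zeros lie in the open left half-plane, so the eigenvalues of $\widetilde S+\epsilon e_3e_3^\T$ lie in the open right half-plane. On the other hand, $e_3^\T v=0$ and
\[
\widetilde Sv=[8+4\Ii,\ -12\Ii,\ -8+4\Ii]^\T=-\Ii D^{-1}v.
\]
Hence $\Ii D^{-1}+\widetilde S+\epsilon e_3e_3^\T$ is singular for every $\epsilon$. Some further property of the Sinc matrix must therefore be used, and the integration by parts in Lemma~\ref{virial} supplies it.

\section{Conclusion}\label{sec5}

For a constant matrix $K$ with negative or purely imaginary spectrum, the eigenvalue bounds of Liu and Wu follow from the identity \eqref{key}. The invertibility of the damped preconditioner in the imaginary case follows from one integration by parts. Neither step depends on the diagonalizability of $K$ or on the values of the positive weights, so the same bounds hold for the double-exponential Sinc-Nystr\"om method.

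These results concern eigenvalues only. They do not by themselves give a convergence rate for GMRES, since the preconditioned matrix is in general non-normal. The conditioning of the eigenvectors of $S(\omega)D$ and the case of time-dependent $K$, both raised in \cite{LW}, are not addressed here.

\end{document}
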